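# The Least Dual Damping for a Proximal Zeroth-Order Primal-Dual Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal zeroth-order primal-dual algorithm (PZO-PDA) for linearly constrained nonconvex problems shrinks its multiplier by a factor $1-\rho\gamma$ at every iteration. This damping stabilizes the method but leaves a constraint violation. We determine the least damping that guarantees convergence. For a proximal weight $\beta$ and an $m$-weakly convex objective it is exactly $\rho\gamma=m/(\beta+2m)$. We also find the exact convergence region of the linearized algorithm. With damping of this order, the algorithm comes within $O(\epsilon)$ of an $\epsilon$-KKT point in $O(\epsilon^{-5/2})$ proximal steps under Slater's condition, using $O(N\epsilon^{-4})$ noisy function values. For small primal steps, no stable linear multiplier update can reduce the bias $\gamma$ by more than a factor $3+o(1)$.

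## I. Introduction

We study the problem
$$\min_{x\in X}\ f(x)+h(x)\quad\text{s.t. } Ax=b,\tag{1}$$
where $A\in\mathbb R^{M\times N}$ is nonzero, $b\in\operatorname{range}A$, the set $X$ and the function $h$ are convex, and $f$ is $L$-smooth and possibly nonconvex.

Kazemi and Wang [1] proposed PZO-PDA for solving (1) from noisy values of $f$. Its dual step is
$$\lambda^{r+1}=(1-\tau)\lambda^r+\rho(Ax^{r+1}-b),\qquad \tau:=\rho\gamma .$$
We call $\tau$ the *damping*. Fixed points satisfy $Ax-b=\gamma\lambda$, so we call $\gamma$ the *bias*.

The parameter condition in [1] amounts to $\tau>(5-\sqrt{17})/2\approx0.438$. A small bias then forces a penalty $\rho$ of order $1/\gamma$. The constant $V$ in the rate of [1] is also at least of order $1/\gamma$, so taking $\gamma=O(1/R)$ over $R$ iterations does not make that bound vanish. This leads us to ask: **how little damping is enough?**

### A. Related Work

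The damped step comes from Hajinezhad and Hong [2]. Their analysis allows roughly $\tau>2L/\beta$, where $\beta$ is the proximal weight, and their complexity bound keeps $\tau$ constant. Sufficient conditions for other damped methods appear in [3]–[5]; the method of [5] takes $O(\epsilon^{-3})$ iterations. The undamped augmented Lagrangian method can oscillate on a nonconvex quadratic program [6]. We know of no necessary and sufficient condition on the damping.

Methods with inner loops find an $\epsilon$-KKT point in $O(\epsilon^{-3})$ steps [7], or $\tilde O(\epsilon^{-5/2})$ steps under Slater's condition [8]. For a related composite problem, Li et al. [9] prove an $\Omega(\epsilon^{-3})$ bound for a family of damped single-loop methods with constant penalty. They reach $O(\epsilon^{-5/2})$ by combining a moving proximal center with dual momentum.

Under a constant rank condition, $O(\epsilon^{-2})$ steps suffice [10]. For polyhedral constraints, $O(\epsilon^{-4})$ stochastic gradients suffice [11]. Without constraints, the standard zeroth-order count is $O(N\epsilon^{-4})$ [12], and [13] gives a lower bound of this order.

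### B. Contributions and Paper Organization

Section II states the algorithm. Sections III and IV prove three results.

1. Theorem III.4 gives the exact convergence region, including its boundary. It applies to each fixed matrix $A$ with a nontrivial kernel.
2. Corollary III.7 shows that damping of the critical order attains the iteration counts of [7], [8] and the evaluation count of [12] simultaneously. It needs no inner loop, proximal center or momentum.
3. Theorem IV.1 bounds the bias from below for every linear multiplier update, with arbitrary memory and time-varying coefficients.

The first proof applies the multiplier technique of Zames and Falb [14] over two steps, where [1], [2] compare only consecutive iterates. The second uses a primal-dual version of the Moreau envelope argument in [15]. The third adapts the classical Chebyshev argument for iterative methods.

### C. Notation

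We write $\|v\|_W^2=v^TWv$, even when the symmetric matrix $W$ is indefinite, and $t_+=\max\{t,0\}$. Let $\phi$ equal $h$ on $X$ and $+\infty$ elsewhere, and put
$$\operatorname{prox}^\beta_\phi(x)=\arg\min_u\Big\{\phi(u)+\frac\beta2\|u-x\|^2\Big\},\qquad \Phi_\gamma(x)=f(x)+\phi(x)+\frac{\|Ax-b\|^2}{2\gamma}.$$
Throughout, $0<\tau<1$, $\theta=1-\tau$ and $T=\theta/\tau$.

## II. Algorithm Development

An oracle returns noisy values $\mathcal F(x,\xi)$ of $f$. At iteration $r$ we draw independent samples $\xi_j$ and independent directions $v_j$, uniform on the unit sphere, and form
$$\overline G^r=\frac1J\sum_{j=1}^J\frac N\mu\big(\mathcal F(x^r+\mu v_j,\xi_j)-\mathcal F(x^r,\xi_j)\big)v_j .\tag{2}$$
We use the sphere, rather than the ball as in [1], so that $\mathbb E[Nv_jv_j^T]=I$.

> **Algorithm 1 (PZO-PDA [1]).** Choose $x^0\in X$ and $\lambda^0$. For $r=0,1,\dots$, compute (2) and set
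> $$x^{r+1}=\arg\min_x\ \langle\overline G^r,x\rangle+\phi(x)+\langle\theta\lambda^r,Ax-b\rangle+\frac\rho2\|Ax-b\|^2+\frac12\|x-x^r\|_W^2,$$
> $$\lambda^{r+1}=\theta\lambda^r+\rho(Ax^{r+1}-b).$$

The matrix $W$ is written $\beta B^TB$ in [1]. We take
$$W=\beta I-\omega\rho A^TA,\qquad \beta>0,\quad 0\le\omega\le1 .$$
The subproblem is then strongly convex. The choice $\omega=0$ is the plain proximal term. The choice $\omega=1$ gives the *linearized* algorithm
$$x^{r+1}=\operatorname{prox}^\beta_\phi\Big(x^r-\tfrac1\beta(\overline G^r+A^Ty^r)\Big),\qquad y^r=\theta\lambda^r+\rho(Ax^r-b).\tag{3}$$

Our assumptions are as follows.

- **A1.** $X$ is nonempty, compact and convex, and $h:\mathbb R^N\to\mathbb R$ is convex.
- **A2.** $\nabla f$ is $L$-Lipschitz, and $f+\frac m2\|\cdot\|^2$ is convex, where $0<m\le L$. We put $K=\max_X\|\nabla f\|$.
- **A3.** $\nabla\mathcal F(x,\xi)$ has mean $\nabla f(x)$ and variance at most $\sigma^2$, and is $\bar L$-Lipschitz in $x$.

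One can always take $m=L$. The constant $\bar L$ affects only the choice of $\mu$. Let $e^r=\overline G^r-\nabla f(x^r)$, and let $\mathbb E_r$ denote expectation given the past. By *exact gradients* we mean $e^r\equiv0$.

**Lemma II.1.** *Under A1–A3,*
$$\|\mathbb E_re^r\|\le\frac{N\bar L\mu}2,\qquad \mathbb E_r\|e^r\|^2\le\frac{2N(K^2+\sigma^2)}J+\frac{N^2\bar L^2\mu^2}2 .$$

*Proof.* Each summand of (2) differs from $Nv_jv_j^T\nabla\mathcal F(x^r,\xi_j)$ by at most $N\bar L\mu/2$ in norm. These vectors are conditionally independent, with mean $\nabla f(x^r)$ and second moment at most $N(K^2+\sigma^2)$. ∎

## III. Convergence Analysis

We measure progress by the optimality gap
$$\Psi^r=\operatorname{dist}^2\big(0,\nabla f(x^r)+\partial\phi(x^r)+A^T\lambda^r\big)+\|Ax^r-b-\gamma\lambda^r\|^2 .$$
If $\Psi^r\to0$, then every cluster point of $(x^r)$ is stationary for $\Phi_\gamma$.

Put $d^r=x^r-x^{r-1}$ and $\ell^r=\lambda^r-\lambda^{r-1}$. For $r\ge1$, the updates give some $s^r\in\partial\phi(x^r)$ with
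$$s^r+\nabla f(x^{r-1})+e^{r-1}+A^T\lambda^r+Wd^r=0,\qquad Ax^r-b=\gamma(\lambda^r+T\ell^r).\tag{4}$$
We split the primal motion into a drift and an oscillation,
$$p^r=\tfrac12(d^{r+1}+d^r),\qquad q^r=\tfrac12(d^{r+1}-d^r).$$
Let $k_*=T-1+\omega\tau$ and $k=\max\{k_*,\frac12\}$. We will pair (4) with
$$z^r=p^{r-1}-2kq^r=\tfrac12(x^r-x^{r-2})+k(2x^r-x^{r-1}-x^{r+1}).$$

In the next three lemmas, A1 and A2 are assumed, $\sum$ means $\sum_{r=3}^R$, and $O(1)$ is bounded independently of $R$ and of the errors. The iterates are bounded, since $x^r\in X$ and
$$\|\lambda^r\|\le\|\lambda^0\|+\gamma^{-1}\max_{x\in X}\|Ax-b\|.$$
Hence shifting the index in a sum of products of iterates changes it by $O(1)$.

We start with the dual variables.

**Lemma III.1.**
$$\sum\langle\lambda^r,Az^r\rangle\ge\omega\rho\sum\|Ap^r\|^2+\frac{k\rho}{2-\tau}\sum\|Aq^r\|^2+O(1).$$

*Proof.* Let $c_j=\sum\langle\ell^r,\ell^{r+j}\rangle$. By (4),
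$$2Ap^{r-1}=\gamma(\lambda^r-\lambda^{r-2})+\gamma T(\ell^r-\ell^{r-2}),\qquad Ad^r=\gamma\big((1+T)\ell^r-T\ell^{r-1}\big).$$
Summation by parts gives
$$\sum\langle\lambda^r,Ap^{r-1}\rangle=\frac\gamma2\big[c_0+c_1-T(c_1+c_2)\big]+O(1),$$
$$-2\sum\langle\lambda^r,Aq^r\rangle=\sum\langle\ell^r,Ad^r\rangle+O(1)=\gamma\big[(1+T)c_0-Tc_1\big]+O(1).$$

Define $S_i=\sum\|n_i^r\|^2\ge0$, where
$$n_0^r=\frac{\ell^{r+1}+2\ell^r+\ell^{r-1}}4,\quad n_1^r=\frac{\ell^{r+1}-\ell^{r-1}}4,\quad n_2^r=\frac{\ell^{r+1}-2\ell^r+\ell^{r-1}}4 .$$
Expanding the squares shows that, up to $O(1)$,
$$c_0=S_0+2S_1+S_2,\qquad c_1=S_0-S_2,\qquad c_2=S_0-6S_1+S_2 .$$
With $\kappa=1+2T=(2-\tau)/\tau$, the left side of the lemma therefore equals
$$\gamma\big[(k+1-T)(S_0+S_1)+(4T+k\kappa)S_1+k\kappa S_2\big]+O(1).\tag{5}$$

Next, $Ap^r=\gamma(n_0^r+\kappa n_1^r)$ and $Aq^r=\gamma(n_1^r+\kappa n_2^r)$. The sums $\sum\langle n_1^r,n_0^r\rangle$ and $\sum\langle n_1^r,n_2^r\rangle$ telescope, and $\tau\kappa^2=\tau+4T$. So the right side equals
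$$\gamma\big[\omega\tau(S_0+S_1)+(4\omega T+k/\kappa)S_1+k\kappa S_2\big]+O(1).$$
Each coefficient here is at most the corresponding one in (5), because $k\ge k_*$, $\omega\le1$ and $\kappa\ge1$. ∎

The next lemma charges the negative curvature of $f$ to the drift alone, and its positive curvature to the oscillation alone.

**Lemma III.2.**
$$\sum\langle\nabla f(x^{r-1}),z^r\rangle\ge-km\sum\|p^r\|^2-kL\sum\|q^r\|^2+O(1).$$

*Proof.* The function $\tilde f=f+\frac m2\|\cdot\|^2$ is convex and $(L+m)$-smooth. By [16, Theorem 2.1.5], its gradients $g^r=\nabla\tilde f(x^r)$ satisfy
$$\langle g^r,x^r-x^j\rangle\ge\tilde f(x^r)-\tilde f(x^j)+\frac{\|g^r-g^j\|^2}{2(L+m)}.$$
Take $j=r-1$ with weight $k+\frac12$, and $j=r+1$ with weight $k-\frac12\ge0$. Summing over $r$ yields
$$\sum\langle g^r,p^r-2kq^r\rangle\ge\frac k{L+m}\sum\|g^r-g^{r-1}\|^2+O(1).$$
Since $z^{r+1}=p^r-2kq^r-2k(q^{r+1}-q^r)$, it follows that
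$$\begin{aligned}\sum\langle g^r,z^{r+1}\rangle&\ge k\sum\Big(\frac{\|g^r-g^{r-1}\|^2}{L+m}+2\langle g^r-g^{r-1},q^r\rangle\Big)+O(1)\\&\ge-k(L+m)\sum\|q^r\|^2+O(1).\end{aligned}$$
The sum $\sum\langle x^r,p^r\rangle$ telescopes, so
$$\sum\langle x^r,z^{r+1}\rangle=k\sum\langle d^r,d^{r+1}\rangle+O(1)=k\sum\big(\|p^r\|^2-\|q^r\|^2\big)+O(1).$$
Now use $\nabla f(x^r)=g^r-mx^r$ and shift the index. ∎

**Lemma III.3.** *Let $a_1=\beta-km$ and $a_2=k\big[2\beta-L-\rho\|A\|^2(2\omega-\frac1{2-\tau})_+\big]$. Then*
$$a_1\sum\|p^r\|^2+a_2\sum\|q^r\|^2\le\sum\|e^{r-1}\|\,\|z^r\|+O(1).$$

*Proof.* The subgradient inequality gives
$$\langle s^r,z^r\rangle\ge\tfrac12\big(h(x^r)-h(x^{r-2})\big)+k\big(2h(x^r)-h(x^{r-1})-h(x^{r+1})\big),$$
and the right side sums to $O(1)$. Also $d^r=p^{r-1}+q^{r-1}=p^r-q^r$, and $\sum\langle p^r,Wq^r\rangle$ telescopes. Hence
$$\sum\langle Wd^r,z^r\rangle=\sum\|p^r\|_W^2+2k\sum\|q^r\|_W^2+O(1).$$
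Pair the first equation of (4) with $z^r$, sum over $r$, and apply Lemmas III.1 and III.2. The terms in $\|Ap^r\|^2$ cancel, and the terms in $q^r$ are at least $a_2\|q^r\|^2$. ∎

We can now state the main result.

**Theorem III.4.** *Fix $A,b,m,L$ and the algorithm parameters, with $\ker A\ne\{0\}$ and $\|A\|^2>\gamma m$. The following are equivalent.*

*(i) With exact gradients, $\Psi^r\to0$ for all $f,h,X$ satisfying A1–A2 and all starting points.*

*(ii) The parameters satisfy*
$$2\beta>L+\rho\|A\|^2\Big(2\omega-\frac1{2-\tau}\Big)_+,\tag{C1}$$
$$\beta\tau\ge m\,(1-2\tau+\omega\tau^2).\tag{C2}$$

*Moreover, suppose that (C1) holds and (C2) is strict. Then for each problem and starting point there is a constant $C$ such that, for all errors and all $R$,*
$$\sum_{r=1}^R\Psi^r\le C\Big(1+\sum_{r=0}^{R-1}\|e^r\|^2\Big).\tag{6}$$

*Proof.* That (i) implies (ii) is shown in Section IV-A. The two hypotheses on $A$ are used only there.

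Assume (ii). Condition (C2) says $\beta\ge mk_*$, while (C1) gives $a_2>0$ and $\beta>m/2$. Thus $a_1\ge0$, and $a_1>0$ if (C2) is strict. By (4) and the dual update, there is a constant $C'$ such that for $r\ge1$,
$$\Psi^r\le C'\big(\|d^r\|^2+\|\ell^r\|^2+\|e^{r-1}\|^2\big),\qquad \ell^{r+1}=\theta\ell^r+\rho Ad^{r+1}.\tag{7}$$

With exact gradients, Lemma III.3 gives $d^{r+1}-d^r\to0$. For each fixed $n$ we therefore have $x^{r+n}-x^r=nd^r+o(1)$, so $\limsup\|d^r\|\le\operatorname{diam}(X)/n$. Hence $d^r\to0$. Since $\theta<1$, (7) gives $\ell^r\to0$ and $\Psi^r\to0$.

If $a_1>0$, apply Young's inequality in Lemma III.3, using $\|z^r\|\le\|p^{r-1}\|+2k\|q^r\|$. This bounds $\sum\|d^r\|^2$ by a multiple of $1+\sum\|e^{r-1}\|^2$. The recursion in (7) gives the same bound for $\sum\|\ell^r\|^2$, and (6) follows. ∎

For the two standard proximal terms the region is as follows.

| | Step condition | Damping condition |
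|---|---|---|
| $\omega=0$ | $\beta>L/2$ | $\tau\ge m/(\beta+2m)$ |
| $\omega=1$ | $2\beta>L+\frac{3-2\tau}{2-\tau}\rho\Vert A\Vert^2$ | $\beta\tau\ge m(1-\tau)^2$ |

As $\tau,L\to0$, the second step condition becomes $\rho\|A\|^2<\frac43\beta$, which is the known bound in the convex case [17]. By Lemma II.1 and (6), the choice $J=R$, $\mu=R^{-1/2}$ gives $\frac1R\sum_{r\le R}\mathbb E\Psi^r=O(1/R)$ throughout the interior of the region.

We next run the linearized algorithm with damping of order $L/\beta$, which is the critical order when $m=L$:
$$\omega=1,\qquad\beta\ge32L,\qquad\rho=\frac\beta{2\|A\|^2},\qquad\gamma=\frac{32L\|A\|^2}{\beta^2}.\tag{8}$$
The primal step $1/\beta$ is now of order $\sqrt\gamma$. With constant damping, (C1) would restrict it to order $\gamma$.

To average the noise across iterations we need a potential function. Let $\eta=\tau/2=8L/\beta$ and $\Lambda(u)=(Au-b)/\gamma$, and define
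$$Q^r=\min_u\Big\{\Phi_\gamma(u)+\frac\eta2\|x^r-u\|_W^2+\frac{\theta\gamma}2\|\lambda^r-\Lambda(u)\|^2\Big\}.$$
Since $4LI\preceq\eta W\preceq8LI$, the minimizer $\hat x^r$ is unique. Put
$$\delta^r=x^r-\hat x^r,\qquad\nu^r=\lambda^r-\Lambda(\hat x^r),\qquad\tilde\lambda^r=\Lambda(\hat x^r)-\theta\nu^r .$$
The optimality condition for $\hat x^r$ is
$$\eta W\delta^r\in\nabla f(\hat x^r)+\partial\phi(\hat x^r)+A^T\tilde\lambda^r.\tag{9}$$

**Lemma III.5.** *Under A1–A3 and (8),*
$$\frac{\mathbb E_rQ^{r+1}-Q^r}\eta\le-L\|\delta^r\|^2-\theta\gamma\|\nu^r\|^2+\frac4\beta\mathbb E_r\|e^r\|^2+\frac{\|\mathbb E_re^r\|^2}{2L}.$$

The proof is in the Appendix. For a feasible problem, let $\varrho\ge0$ be such that $b+y\in A(X)$ whenever $y\in\operatorname{range}A$ and $\|y\|\le\varrho$. Slater's condition allows $\varrho>0$. With $D=\operatorname{diam}X$, set
$$\Delta=(f+h)(x^0)-\min_X(f+h),\qquad C_X=\max_Xh-\min_Xh+(K+8LD)D .$$

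**Theorem III.6.** *Assume A1–A3, (8), $Ax^0=b$ and $\lambda^0=0$. Let $a$ be uniform on $\{0,\dots,R-1\}$, and put*
$$\mathcal E=\frac{\beta\Delta}{8R}+\frac{8LN(K^2+\sigma^2)}{\beta J}+N^2\bar L^2\mu^2 .$$
*Then $\mathbb E\|x^a-\hat x^a\|^2\le\mathcal E/L^2$, and*
$$\mathbb E\operatorname{dist}^2\big(0,\nabla f(\hat x^a)+\partial\phi(\hat x^a)+A^T\tilde\lambda^a\big)\le64\,\mathcal E,$$
$$\mathbb E\|A\hat x^a-b\|^2\le2\min\Big\{\gamma C_X,\frac{\gamma^2C_X^2}{\varrho^2}\Big\}+\frac{8\gamma\mathcal E}L .$$
*The second entry of the minimum is omitted if $\varrho=0$.*

*Proof.* We have $Q^0\le(f+h)(x^0)$ and $Q^R\ge\min_X(f+h)$. Summing Lemma III.5 and applying Lemma II.1 gives
$$\mathbb E\big[L^2\|\delta^a\|^2+L\theta\gamma\|\nu^a\|^2\big]\le\mathcal E.\tag{10}$$
Together with (9), this proves the first two bounds.

For the third, drop the index $a$. Since $\tilde\lambda\in\operatorname{range}A$, there is $x'\in X$ with $Ax'=b-\varrho\tilde\lambda/\|\tilde\lambda\|$; take $x'=x^0$ if $\tilde\lambda=0$. The subgradient inequality and (9) give $\langle\tilde\lambda,A\hat x-Ax'\rangle\le C_X$. As $A\hat x-b=\gamma(\tilde\lambda+\theta\nu)$, we obtain
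$$\varrho\|\tilde\lambda\|+\gamma\|\tilde\lambda\|\big(\|\tilde\lambda\|-\theta\|\nu\|\big)\le C_X .$$
Thus $\|\tilde\lambda\|-\theta\|\nu\|\le\min\{\sqrt{C_X/\gamma},\,C_X/\varrho\}$, and
$$\|A\hat x-b\|\le\min\{\sqrt{\gamma C_X},\,\gamma C_X/\varrho\}+2\theta\gamma\|\nu\|.$$
Square this inequality and use (10). ∎

**Corollary III.7.** *In Theorem III.6, take $\beta=\Theta(\epsilon^{-1/2})$ if $\varrho>0$ and $\beta=\Theta(\epsilon^{-1})$ otherwise. Set*
$$R=1+\Big\lfloor\frac{\beta\Delta}{\epsilon^2}\Big\rfloor,\qquad J=1+\Big\lfloor\frac{LN(K^2+\sigma^2)}{\beta\epsilon^2}\Big\rfloor,\qquad\mu=\frac\epsilon{N\bar L}.$$
*Then all three bounds are $O(\epsilon^2)$. The algorithm takes $O(\epsilon^{-5/2})$ proximal steps in the first case and $O(\epsilon^{-3})$ in the second. In both cases it uses $2RJ=O(N\epsilon^{-4})$ function values.*

This result requires a feasible starting point. As in [15], it places the output near an approximate KKT point, in mean square.

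## IV. Worst-Case Examples

In this section gradients are exact and $\ker A\ne\{0\}$. Fix $\bar x$ with $A\bar x=b$. As $u$ ranges over unit vectors, $\|Au\|^2$ takes every value in $[0,\|A\|^2]$.

### A. Necessity in Theorem III.4

Choose a unit vector $u$ and put $\alpha=\|Au\|^2/\gamma$. Take
$$X=\{\bar x+tu:|t|\le1\},\qquad h=0,\qquad f(x)=\frac c2\|x-\bar x\|^2,\qquad c\in\{-m,L\}.$$
Write $x=\bar x+tu$, $y=\langle\lambda,Au\rangle$ and $w=\beta-\omega\tau\alpha$. With $\Pi$ denoting projection onto $[-1,1]$, the algorithm becomes
$$t^+=\Pi\Big(\frac{(w-c)t-\theta y}{w+\tau\alpha}\Big),\qquad y^+=\theta y+\tau\alpha t^+ .\tag{11}$$
On $X$ we have $\Phi_\gamma=(c+\alpha)t^2/2$. So when $c+\alpha>0$, the convergence $\Psi^r\to0$ forces $(t^r,y^r)\to0$.

*Suppose that (C1) fails.* Take $c=L$. One of the choices $\alpha=0$ and $\alpha=\|A\|^2/\gamma$ gives $2w+\tau\alpha/(2-\tau)\le L$. Substitution in (11) shows that
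$$(t^r,y^r)=(-1)^r\Big(1,\frac{\tau\alpha}{2-\tau}\Big)$$
is an orbit. Hence (i) fails.

*Suppose that (C2) fails,* so that $\beta<mk_*$. Take $c=-m$. Near the origin (11) is linear, and its eigenvalues are the roots of
$$\pi(z)=(w+\tau\alpha)z^2-(w+m+\theta w)z+\theta(w+m).$$
The leading coefficient is positive, and
$$\pi(1)=\tau(\alpha-m),\qquad \pi(0)-(w+\tau\alpha)=\tau\big[mk_*-\beta-(1-\omega\tau)(\alpha-m)\big].\tag{12}$$
At $\alpha=m$, one root is $1$ and the other exceeds $1$. Since $\|A\|^2>\gamma m$, we may increase $\alpha$ slightly. Then $\pi(1)>0$, so both roots exceed $1$ and the origin is repelling.

An orbit can therefore converge to the origin only by landing on it. But a step with $t^+=0$ is not affected by $\Pi$, and the linear map is invertible. So $\Psi^r\not\to0$ from *every* start with $(t^0,y^0)\ne0$, although $\Phi_\gamma$ is strongly convex. This completes the proof of Theorem III.4. ∎

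Slater's condition does not enlarge the region. For a given start, replace $X$ by the unit ball about $\bar x$, and $h$ by a large multiple of the distance to the segment. The smooth parts of the subproblems are uniformly Lipschitz on this ball, so the penalty is exact and the iterates do not change. Along the segment $\partial\phi$ only shrinks, so the gap does not decrease.

### B. Other Multiplier Updates

Keep the primal step in (3), but allow any update
$$y^r=\sum_{j=0}^rc_{r,j}(Ax^j-b).\tag{13}$$
The real coefficients $c_{r,j}$ may depend on $A,m,L,\beta$ and $\gamma$. With zero initial multipliers, this covers PZO-PDA, dual momentum, scheduled restarts and time-varying damping.

**Theorem IV.1.** *Let $f(x)=-\frac m2\|x-\bar x\|^2$ and $h=0$, and suppose that*
$$0<\gamma<\gamma_0:=\frac{m\|A\|^2}{(2\beta+m)^2}.$$
*For every update (13) there is a line $X$ through $\bar x$ on which $\Phi_\gamma$ is strongly convex, yet the iterates are unbounded from every $x^0\in X\setminus\{\bar x\}$.*

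*Proof.* On the line with unit direction $u$, put $\zeta=\|Au\|^2$. The iteration reads
$$t^{r+1}=\Big(1+\frac m\beta\Big)t^r-\frac\zeta\beta\sum_{j\le r}c_{r,j}t^j .$$
Thus $t^r=P_r(\zeta)t^0$, where $P_r$ is a polynomial of degree at most $r$ and $P_r(0)=(1+m/\beta)^r$. The function $\Phi_\gamma$ is strongly convex for $\zeta\in I=(m\gamma,\|A\|^2]$.

Suppose that $\sup_r|P_r(\zeta)|<\infty$ for every $\zeta\in I$. The sets $E_n=\{\zeta\in I:\sup_r|P_r(\zeta)|\le n\}$ then increase to $I$, so their Lebesgue measures satisfy $|E_n|\to|I|$.

Let $\mathcal T_r$ be the Chebyshev polynomial. For $\deg P\le r$ and $E\subseteq I$ of positive measure, the inequalities of Remez and Chebyshev [18, Section 5.1] state that
$$\sup_I|P|\le\mathcal T_r\Big(\frac{2|I|}{|E|}-1\Big)\sup_E|P|,\qquad |P(0)|\le\mathcal T_r\Big(\frac{\|A\|^2+m\gamma}{\|A\|^2-m\gamma}\Big)\sup_I|P| .$$
Apply them to $P_r$ and $E_n$, and use $\mathcal T_r(s)\le(s+\sqrt{s^2-1})^r$ for $s\ge1$. Take $r$th roots, let $r\to\infty$, and then let $n\to\infty$. We get
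$$1+\frac m\beta\le\frac{\|A\|+\sqrt{m\gamma}}{\|A\|-\sqrt{m\gamma}} .$$
This is equivalent to $\gamma\ge\gamma_0$, a contradiction. ∎

On a compact segment of this line centered at $\bar x$, every start other than $\bar x$ is therefore driven to an endpoint.

By contrast, under (C1) and (C2), PZO-PDA converges on every line with $\alpha>m$. Indeed, $\pi(-1)>0$ by (C1), and (12) shows that $\pi(1)>0$ and that the product of the roots is below one. For $\omega=1$ and $\beta/L\to\infty$, the infimum of the biases allowed by (C1) and (C2) is
$$\big(1+o(1)\big)\frac{3m\|A\|^2}{4\beta^2}=\big(3+o(1)\big)\gamma_0 .$$
The plain damped update is thus optimal among all updates (13) up to this factor. We do not determine the best constant.

## References

[1] E. Kazemi and L. Wang, "A proximal zeroth-order algorithm for nonconvex nonsmooth problems," arXiv:1810.10085.

[2] D. Hajinezhad and M. Hong, "Perturbed proximal primal-dual algorithm for nonconvex nonsmooth optimization," *Math. Program.*, 2019.

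[3] Y. Yang, Q.-S. Jia, Z. Xu, X. Guan and C. J. Spanos, "Proximal ADMM for nonconvex and nonsmooth optimization," *Automatica*, 2022.

[4] W. Kong and R. D. C. Monteiro, "Global complexity bound of a proximal ADMM for linearly constrained nonseparable nonconvex composite programming," *SIAM J. Optim.*, 2024.

[5] L. El Bourkhissi, I. Necoara, P. Patrinos and Q. Tran-Dinh, "Complexity of linearized perturbed augmented Lagrangian methods for nonsmooth nonconvex optimization with nonlinear equality constraints," arXiv:2503.01056.

[6] Y. Wang, W. Yin and J. Zeng, "Global convergence of ADMM in nonconvex nonsmooth optimization," *J. Sci. Comput.*, 2019.

[7] W. Kong, J. G. Melo and R. D. C. Monteiro, "Complexity of a quadratic penalty accelerated inexact proximal point method for solving linearly constrained nonconvex composite programs," *SIAM J. Optim.*, 2019.

[8] Q. Lin, R. Ma and Y. Xu, "Complexity of an inexact proximal-point penalty method for constrained smooth non-convex optimization," *Comput. Optim. Appl.*, 2022.

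[9] L. Li, K. Deng, J. Hu and C. Cui, "Dual-accelerated linearized augmented Lagrangian method with a constant penalty for nonconvex composite optimization," arXiv:2611.40934.

[10] J. Zhang, W. Pu and Z.-Q. Luo, "On the iteration complexity of smoothed proximal ALM for nonconvex optimization problem with convex constraints," arXiv:2207.06304.

[11] R. Huang, J. Zhang and A. Alacaoglu, "Stochastic smoothed primal-dual algorithms for nonconvex optimization with linear inequality constraints," arXiv:2504.07607.

[12] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, 2013.

[13] Y. Xia and X.-T. Yuan, "On global joint lower bounds in zeroth-order nonconvex optimization," arXiv:2610.19652.

[14] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, 1968.

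[15] D. Davis and D. Drusvyatskiy, "Stochastic model-based minimization of weakly convex functions," *SIAM J. Optim.*, 2019.

[16] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[17] B. He, F. Ma, S. Xu and X. Yuan, "A generalized primal-dual algorithm with improved convergence condition for saddle point problems," arXiv:2112.00254.

[18] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.

## Appendix: Proof of Lemma III.5

Drop the index $r$ from $\hat x^r,\delta^r,\nu^r$ and $e^r$, and put
$$d=x^{r+1}-x^r,\qquad\nu'=\lambda^{r+1}-\Lambda(\hat x),\qquad g=\nabla f(x^r)-\nabla f(\hat x).$$
Using $\hat x$ as a trial point for $Q^{r+1}$ gives
$$\frac{Q^{r+1}-Q^r}\eta\le\langle d,W\delta\rangle+\frac12\|d\|_W^2+\frac\theta\rho\big(\|\nu'\|^2-\|\nu\|^2\big).\tag{14}$$

Subtract (9) from the first equation of (4) at index $r+1$, and pair the result with $x^{r+1}-\hat x=\delta+d$. By monotonicity of $\partial\phi$,
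$$\langle W(d+\eta\delta)+g+e,\ \delta+d\rangle+\langle\nu'+\theta\nu,\ A(\delta+d)\rangle\le0.\tag{15}$$
The dual update gives $A(\delta+d)=(\nu'-\theta\nu)/\rho$. The last term of (15) is therefore
$$\frac{\|\nu'\|^2-\theta^2\|\nu\|^2}\rho=\frac\theta\rho\big(\|\nu'\|^2-\|\nu\|^2\big)+\gamma\|\nu'\|^2+\theta\gamma\|\nu\|^2 .$$
Combining (14) and (15), we obtain
$$\frac{Q^{r+1}-Q^r}\eta\le-\frac12\|d\|_W^2-\eta\langle\delta,Wd\rangle-\eta\|\delta\|_W^2-\theta\gamma\|\nu\|^2-\langle g+e,\delta+d\rangle .$$

Since $\eta\le\frac14$ and $W\succeq\frac\beta2I$, the first three terms on the right sum to at most
$$-\frac14\|d\|_W^2-\frac{3\eta}4\|\delta\|_W^2\le-\frac\beta8\|d\|^2-3L\|\delta\|^2 .$$
Also $\|g\|\le L\|\delta\|$ and $\beta\ge32L$, so
$$\|g+e\|\|d\|-\frac\beta8\|d\|^2\le\frac2\beta\|g+e\|^2\le\frac L8\|\delta\|^2+\frac4\beta\|e\|^2 .$$
It follows that
$$\frac{Q^{r+1}-Q^r}\eta\le-\frac{15L}8\|\delta\|^2-\theta\gamma\|\nu\|^2+\frac4\beta\|e\|^2-\langle e,\delta\rangle .$$
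The vectors $\delta$ and $\nu$ are determined by the past. Take $\mathbb E_r$ and use $|\langle\mathbb E_re,\delta\rangle|\le\frac L2\|\delta\|^2+\frac1{2L}\|\mathbb E_re\|^2$. ∎
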